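# When Can Any Distance Make 'Nearest Neighbour' Meaningful: A Threshold for Sparse Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Durrant and Kabán showed that Euclidean distances in a noisy linear latent variable model escape concentration when a constant fraction of the dimensions is relevant. We determine how many relevant dimensions are needed for the nearest neighbour to be right, meaning that its latent vector approaches that of the query. Let about $s$ of $m$ dimensions be relevant, in unknown random positions, and let the sample size $n$ grow with $\log n=o(m)$. Assume a fixed number of continuous latent factors, bounded loadings, and unimodal noise satisfying mild regularity and moment conditions. Then the $L_p$ distances succeed if $s^2\log n/m\to\infty$. Otherwise *no* dissimilarity function chosen before seeing the data succeeds, metric or not. We also find the limit law of the $L_p$ neighbour at the threshold.

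Continuity of the factors cannot be dropped. For two classes with means $\pm b$ in standard Gaussian noise, and $1\ll s\le m^{1/2-c}$, every norm needs $\log n$ of order at least $m/s^2$. The best fixed metric instead has a sharp threshold at $\log n=\log^2(m/s)/(2b^2)$.

*Key words:* nearest neighbour, irrelevant dimensions, distance concentration, latent variable models.

## 1 Introduction

Beyer et al. [5] observed that in high dimensions the nearest and the farthest point from a query are often at almost the same distance, and asked when a nearest neighbour can still be trusted. Durrant and Kabán [9] took this question to linear latent variable models. They found that the Euclidean distance keeps its spread if the number $s$ of relevant dimensions is of the order of the total number $m$. As they note, biomedical data often fall far short of this.

Two questions remain. First, the spread of distances is only a proxy. The user of a search wants the retrieved point to resemble the query in the factors that generated it. How many relevant dimensions does that take? Second, when the Euclidean distance fails, could another distance succeed? This hope has driven the study of fractional norms and other non-metric functions [2,10,15,18]. Examining such families one at a time cannot rule out a better one.

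Here we answer both questions for models with a fixed number of latent factors, randomly placed relevant dimensions, and a sample size $n\to\infty$ with $\log n=o(m)$. The governing quantity is

$$\tau=s\sqrt{\frac{\log n}{m}}.$$

If $\tau\to\infty$, the nearest neighbour in an $L_p$ distance has asymptotically the latent vector of the query, provided the noise has $3p$ moments. If $\tau$ has a finite limit, its latent vector has an explicit limit law (Theorem 1).

Our main result is the converse (Theorem 2). For continuous factors and regular unimodal noise, if $\tau$ stays bounded then every function of two points fails. This includes functions designed with knowledge of everything except the realised loadings and the sample. So, in these models, *if any fixed distance works then the Euclidean distance works*.

Two-class models with light-tailed noise are an exception. There a suitable metric needs far fewer points than any norm, and we find its exact threshold (Theorem 3).

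The scale $\sqrt m$ is familiar from the detection of sparse mixtures [8]. It also appears in the closest earlier work we know, by Arora and Risteski [3], on overlap-based neighbours in a latent model of ratings. Particular nearest neighbour classifiers in high dimensions are analysed in [6,11], and the rapid growth of the required sample size with irrelevant attributes was noted in [14]. The papers [1,13] recover an exact neighbour from noisy data by learning a subspace.

Controlling the noise in all $n$ distances at once would require $s\gg\sqrt{m\log n}$. The true threshold has the logarithm in the denominator, and lies where a typical pair of points is indistinguishable from pure noise. We know of no earlier lower bound at this scale that covers all dissimilarities.

The proofs combine classical tools. Theorem 1 uses exponential tilting in the manner of [4], and its limit law is analogous to the 'favourite type' of random coding [19]. Theorem 2 uses the fact that conditioning a product measure on a not too rare event changes most marginals very little [7,16]. We combine this with dyadic chaining and an interpolation in the spirit of Russo's formula [17].

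## 2 Meaningful neighbours

The following objects are fixed:

- a latent dimension $L$ and a distribution $\mu$ of latent vectors on $\mathbb R^L$;
- a distribution $\nu$ of loadings on $\mathbb R^L$, with bounded support and non-singular $\Sigma=\int aa^T\nu(da)$;
- a noise distribution $Q$ on $\mathbb R$, with density $q$.

Limits are taken as $m\to\infty$, with $s=s_m\in(0,m]$ and $n=n_m$. **Throughout, $n\to\infty$ and $\log n=o(m)$.**

Each dimension $i\le m$ is independently *relevant* with probability $s/m$. Its loading $a_i$ is drawn independently from $\nu$ if it is relevant, and is zero otherwise. Let $A$ be the matrix with rows $a_i$. The query is

$$x=Ay+\delta,$$

where $y\sim\mu$ and the coordinates $\delta_i\sim Q$ are independent. The $n$ data points use the same $A$, with independent latent vectors and noise. A generic data point is written $x'=Ay'+\delta'$. We call the relevant set, $A$, $y$ and $x$ together the *environment*, and write $P_e$ and $\mathrm E_e$ for conditioning on it.

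A *dissimilarity* is any Borel function $d:\mathbb R^m\times\mathbb R^m\to\mathbb R$. It may depend on $m,s,n,\mu,\nu,Q$, but not on $A$ or the sample. Let $y^*$ be the latent vector of the data point minimising $d(x,\cdot)$. A sequence of dissimilarities is *meaningful* if $|y^*-y|\to0$ in probability.

To break ties, we give each data point an independent uniform mark and compare the pairs (distance, mark) lexicographically. The marks are suppressed in the notation. Thus distances have no atoms, and their distribution functions take every value in $(0,1)$.

We shall use one elementary observation twice. Give each data point a non-negative score that is a non-decreasing function of its distance. Suppose that, for a Borel set $B$ and every $v>0$,

$$nP_e[\text{score}\le v,\ y'\in B]\to c_1v,\qquad nP_e[\text{score}\le v,\ y'\notin B]\to c_2v \tag{1}$$

in probability, where $c_1+c_2>0$. The joint survival function of the smallest scores in the two groups then tends to $e^{-c_1v_1-c_2v_2}$. Hence $P[y^*\in B]\to c_1/(c_1+c_2)$.

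For $p>0$ let $d_p(x,x')=\sum_i|x_i-x_i'|^p$. With $a\sim\nu$, put

$$\Gamma(v)=\mathrm E|a\cdot v+\delta_1-\delta_1'|^p,\qquad \sigma^2=\mathrm E\,\mathrm{Var}\big[\,|\delta_1-\delta_1'|^p\;\big|\;\delta_1\big]>0 .$$

**Theorem 1.** Let $p>0$ and $\mathrm E|\delta_1|^{3p}<\infty$, and use the dissimilarity $d_p$.

(a) If $\tau\to\infty$, then $d_p$ is meaningful.

(b) If $\tau\to\tau_0\in[0,\infty)$, then for every $y$ and every Borel set $B$,

$$P[y^*\in B\mid y]\to\frac{G_y(B)}{G_y(\mathbb R^L)},\qquad G_y(dy')=\exp\Big(-\frac{\sqrt2\,\tau_0}{\sigma}\,\Gamma(y-y')\Big)\mu(dy').$$

Write $d_p(x,x')=R+Z$, where $R$ is the sum over the relevant dimensions and $Z$ the sum over the others. Under $P_e$, the variable $Z$ is independent of $(y',R)$. Let $F(z)=P_e[Z\le z]$. The following estimate is proved in the Appendix.

**Lemma 1.** Suppose $s\le m/2$, and let $\theta=\sigma^{-1}\sqrt{2\log n/(m-s)}$, so that $\theta\to0$. There is a number $t$, depending on the environment, such that $nF(t+u/\theta)\to e^u$ in probability for every real $u$. Moreover, with probability tending to one, $nF(t+h)\le2e^{2\theta h}$ for all $h\ge0$.

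**Proof of Theorem 1.** Fix $y$. Given $y'$, and averaging over the rest of the environment, $R$ is a sum of $m$ i.i.d. non-negative terms. Its mean is $s\Gamma(y-y')$ and its variance is $O(s)$.

We start with (b). Here $s=o(m)$, $\theta s\to\sqrt2\tau_0/\sigma$ and $\theta^2s\to0$. So $\theta R\to\sqrt2\tau_0\Gamma(y-y')/\sigma$ in probability. By monotonicity, the convergence in Lemma 1 is uniform on each half-line $(-\infty,u]$. Since $R\ge0$,

$$nP_e[y'\in B,\ d_p\le t+u/\theta]=\mathrm E_e\big[1_B(y')\,nF(t+(u-\theta R)/\theta)\big]\to e^uG_y(B)$$

in probability. The same holds for the complement of $B$. Now apply (1) with the score $e^{\theta(d_p-t)}$.

For (a), note that $s\to\infty$. Take $y$ in the support of $\mu$ and fix $\eta>0$.

We first check that $\Gamma(v)>\Gamma(0)$ for $v\ne0$. As $\Sigma$ is non-singular, it suffices that $u\mapsto\mathrm E|u+\delta_1-\delta_1'|^p$ has its only minimum at zero. For $p\ge2$ this function is even and strictly convex. For $p<2$ its increase from zero is a positive multiple of

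$$\int|\varphi(\xi)|^2(1-\cos\xi u)\,|\xi|^{-1-p}\,d\xi,$$

where $\varphi$ is the characteristic function of $Q$. This is positive for $u\neq0$.

Let $\Gamma_M(v)=\mathrm E\min(M,|a\cdot v+\delta_1-\delta_1'|^p)$. There is $c_0>0$ with $\nu(|a\cdot w|\ge c_0)\ge c_0$ for all unit vectors $w$, so $\liminf_{|v|\to\infty}\Gamma_M(v)\ge c_0M$. Also $\Gamma_M\uparrow\Gamma$ uniformly on compact sets, by Dini's theorem. Hence there are $M,c>0$ with

$$\Gamma_M(v)\ge\Gamma(0)+5c\quad\text{whenever }|v|\ge\eta .$$

Chernoff's bound for the truncated summands now gives $c'>0$ with

$$P[\,|y'-y|\ge\eta,\ R\le s(\Gamma(0)+4c)\,]\le e^{-2c's}.$$

By Markov's inequality, the $P_e$-probability of this event is at most $e^{-c's}$, with probability tending to one.

On the other hand, $\{y':\Gamma(y-y')<\Gamma(0)+c\}$ has $\mu$-measure $p_0>0$. So $P_e[R\le s(\Gamma(0)+2c)]\ge p_0/2$ with probability tending to one. Putting $r=t+s(\Gamma(0)+3c)$, we obtain

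$$nP_e[d_p\le r]\ge\tfrac12p_0\,nF(t+cs), \tag{2}$$

$$nP_e[d_p\le r,\ |y'-y|\ge\eta]\le nF(t-cs)+e^{-c's}\,nF(r). \tag{3}$$

Consider first the indices $m$ with $s\le m/2$. Then $\theta s\to\infty$ and $\theta\to0$, so Lemma 1 shows that (2) tends to infinity and (3) tends to zero.

For the indices with $s>m/2$, take $t=\mathrm E_eZ$ instead. With probability tending to one, the conditional second moments of the summands of $Z$ add up to $O(m)$. Chebyshev's inequality gives $F(t+cs)\to1$. The lower tail bound for sums of independent non-negative variables gives $F(t-cs)\le e^{-c''m}$ for some $c''>0$. As $\log n=o(m)$, the same two limits follow.

Thus, with probability tending to one, some data point is within distance $r$, and every such point has $|y'-y|<\eta$. ∎

For example, take $p=2$, $L=1$, and standard Gaussian factor and noise. Then $\sigma^2=6$, and the limit law in (b) is

$$N\Big(\frac{\gamma y}{1+\gamma},\ \frac1{1+\gamma}\Big),\qquad \gamma=\frac{2\tau_0\Sigma}{\sqrt3}.$$

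As $\tau_0$ grows, the neighbour passes gradually from a random draw to a match.

### 2.1 Does concentration decide the matter?

Given fourth moments, the calculation in [9] shows that the relative variance of the Euclidean distance vanishes once $s=o(m)$. Theorem 1 shows that the neighbour is nevertheless right for all $s\gg\sqrt{m/\log n}$.

More is true when $s=o(\sqrt m)$. Let

$$\ell_u(z)=q(z-u)/q(z),$$

and suppose that $q>0$ and that the norms $\|\ell_u\|_2$ are locally bounded in $u$. Here and below, $\|\cdot\|_k$ is the norm of $L^k(Q)$.

Given $y,y'$, the density of $(x,x')$ relative to pure noise is $\prod_i\big(1+\frac sm(H(x_i,x_i')-1)\big)$, where $H(z,z')=\int\ell_{a\cdot y}(z)\ell_{a\cdot y'}(z')\,\nu(da)$. Its second moment is $(1+O(s^2/m^2))^m\to1$.

So, averaged over the loadings, the law of *any* pairwise dissimilarity is within $o(1)$ in total variation of its law for pure noise. Yet for $\sqrt{m/\log n}\ll s\ll\sqrt m$ the Euclidean neighbour is meaningful. The information is in the extreme lower tail of the distances.

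## 3 The converse for arbitrary dissimilarities

We need two assumptions.

**(N)** The density $q$ is continuous, positive, non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$. For some $k>2$, we have $\|\ell_u\|_k<\infty$ for all $u$.

**(C)** On some open ball, $\mu$ has a density bounded between two positive constants.

Gaussian, Laplace, logistic and Student noise all satisfy (N).

**Theorem 2 (Converse of Theorem 1).** Assume (N) and (C). For every $\tau_0<\infty$ there are $\eta,c>0$ such that, for all sufficiently large $m$ with $\tau\le\tau_0$, every dissimilarity satisfies

$$P[\,|y^*-y|\ge\eta\,]\ge c .$$

Consequently, if also $\mathrm E|\delta_1|^{3p}<\infty$, the following are equivalent:

1. some sequence of dissimilarities is meaningful;
2. $s^2\log n/m\to\infty$;
3. $d_p$ is meaningful.

The idea is that no dissimilarity can strongly prefer the latent vector $y'$ to the slightly longer vector $\lambda y'$. We change one into the other, one relevant dimension at a time. A neighbourhood of probability $1/n$ has only $\log n$ units of information to distribute over $m$ dimensions, and it does not know which are relevant. Each of the $s$ steps therefore costs about $\sqrt{\log n/m}$.

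The radius of the neighbourhood does depend on the loadings, and could reveal them. For this reason we need an estimate that holds for all radii simultaneously.

### 3.1 Comparing two latent vectors

**Lemma 2.** Let $\delta_1',\dots,\delta_m'$ be independent with law $Q$, and independent of a random element $W$. For an event $\mathcal E$ of positive probability, let $\rho_i(W,\cdot)$ be the density, relative to $Q$, of $\delta_i'$ given $W$ and $\mathcal E$. Put

$$h_i(\mathcal E)^2=\mathrm E\big[\,\|\sqrt{\rho_i(W,\cdot)}-1\|_2^2\;\big|\;\mathcal E\big]\le2 .$$

Then

$$\sum_ih_i(\mathcal E)^2\le\log\frac1{P[\mathcal E]}. \tag{4}$$

Further, suppose that for every $w$ the function $f(w,\cdot)$ has $Q$-mean at most zero, $L^2$ norm at most $\omega$, and supremum at most $\Lambda\ge0$. Then

$$\mathrm E[f(W,\delta_i')\mid\mathcal E]\le2\omega h_i(\mathcal E)+\Lambda h_i(\mathcal E)^2. \tag{5}$$

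**Proof.** The relative entropy of $P[\,\cdot\mid\mathcal E]$ with respect to $P$ is $\log(1/P[\mathcal E])$. By the chain rule, this bounds the average relative entropy of the conditional law of $\delta'$, given $W$ and $\mathcal E$, with respect to $Q^m$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Each of those is at least $\|\sqrt{\rho_i}-1\|_2^2$. This proves (4).

For (5), write

$$\int f\rho_i\,dQ\le\int f(\rho_i-1)\,dQ=2\int f(\sqrt{\rho_i}-1)\,dQ+\int f(\sqrt{\rho_i}-1)^2\,dQ .$$

Average over $W$ given $\mathcal E$, and apply the Cauchy–Schwarz inequality to the first term. ∎

Now fix the latent vector $y\in\mathbb R^L$ of the query. Let $W=(y',y'')$ be any random pair of vectors, independent of the loadings and the noise. For a dissimilarity $d$, define

$$V'(r)=P_e[d(x,Ay'+\delta')\le r],\qquad V''(r)=P_e[d(x,Ay''+\delta')\le r].$$

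These probabilities average over $W$ as well as $\delta'$. We write $\wedge$ for the minimum.

**Lemma 3.** Let $q>0$, $k>2$, $\Lambda\ge0$ and $s\le m/2$. Suppose that, for almost all $a\sim\nu$ and $W$, with $f=\ell_{a\cdot y'}-\ell_{a\cdot y''}$,

$$\|\ell_{a\cdot y}\|_k\le\chi,\qquad\|\ell_{a\cdot y''}\|_2\le\chi,\qquad\|f\|_2\le\omega,\qquad\int(f-\Lambda)_+\,dQ\le\zeta .$$

Then, for every dissimilarity, every $\alpha\in(0,1/3]$ and $K=\log(1/\alpha)$,

$$\mathrm E\sup_r\big(V'(r)\wedge\alpha-V''(r)\wedge\alpha\big)\le C\alpha s\Big[\omega\Big(\frac Km\Big)^{1/2}+(1+\Lambda)\Big(\frac Km\Big)^{1-1/k}\Big]+s\zeta, \tag{6}$$

where $C$ depends only on $k$ and $\chi$.

**Proof.** *Interpolation.* Add independent uniform times $T_1,\dots,T_m\in(0,1)$ to the environment. Let $x'(t)$ have $i$-th coordinate $a_i\cdot y''+\delta_i'$ if $T_i<t$, and $a_i\cdot y'+\delta_i'$ otherwise.

The $P_e$-distribution function of $d(x,x'(t))$ equals $V'$ at $t=0$ and $V''$ at $t=1$. It changes only at the times $T_i$ of relevant dimensions. Let $V_i^-$ and $V_i^+$ be its values just before and just after $T_i$. The supremum in (6) is at most

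$$\sum_{i\text{ relevant}}J_i,\qquad J_i=\sup_r\big(V_i^-(r)\wedge\alpha-V_i^+(r)\wedge\alpha\big).$$

For any $i$ and $t$, replace the $i$-th coordinate of $x'(t)$ by $\delta_i'$, and let $D_{i,t}$ be the dissimilarity from $x$ to the resulting point. Let $V_{i,t}$ be its $P_e$-distribution function. Then $U_{i,t}=V_{i,t}(D_{i,t})$ is uniform on $(0,1)$.

For $l\ge0$, let $\mathcal I_l$ be the partition of $(0,2\alpha]$ into $2^l$ equal intervals. Using Lemma 2 under $P_e$, define

$$g_{i,l}(t)=\max_{I\in\mathcal I_l}h_i(\{U_{i,t}\in I\}).$$

This is a function only of $t$, of $x$, and of $(a_j,T_j)_{j\ne i}$.

*One step.* Let $i$ be relevant and $t=T_i$. Fix $r$, and write $U=U_{i,t}$ and $v=V_{i,t}(r)$. A change of measure in the $i$-th coordinate gives

$$V_i^-(r)=\mathrm E_e\big[\ell_{a_i\cdot y'}(\delta_i')1_{U\le v}\big],\qquad V_i^+(r)=\mathrm E_e\big[\ell_{a_i\cdot y''}(\delta_i')1_{U\le v}\big].$$

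Suppose first that $v\le2\alpha$. Up to a null set, $(0,v]$ is a disjoint union of intervals, at most one from each $\mathcal I_l$. Apply (5) to $f\wedge\Lambda$ on each of them. This gives

$$V_i^-(r)-V_i^+(r)\le\zeta+2\alpha\sum_l2^{-l}\big(2\omega g_{i,l}(t)+\Lambda g_{i,l}(t)^2\big).$$

Suppose next that $v>2\alpha$. Apply (5) to $1-\ell_{a_i\cdot y''}\le1$ on the event $\{U\le2\alpha\}$. Since $g_{i,0}\le\sqrt2\le2\chi$,

$$V_i^+(r)\ge2\alpha\big(1-4\chi g_{i,0}(t)\big).$$

So $V_i^+(r)\ge\alpha$ unless $g_{i,0}(t)>1/(8\chi)$. In either event, $V_i^-(r)\wedge\alpha-V_i^+(r)\wedge\alpha\le64\chi^2\alpha g_{i,0}(t)^2$.

Combining the two cases, and using $g^2\le2g^{2-2/k}$ for $0\le g\le\sqrt2$, we get

$$J_i\le\zeta+C\alpha\sum_l2^{-l}\big(\omega\,g_{i,l}(T_i)+(1+\Lambda)\,g_{i,l}(T_i)^{2-2/k}\big). \tag{7}$$

*Summing the steps.* If dimension $i$ is irrelevant, then $x_i=\delta_i$ has law $Q$. If it is relevant, then $x_i$ has density $\bar\ell=\int\ell_{a\cdot y}\,\nu(da)$ relative to $Q$, and $\|\bar\ell\|_k\le\chi$. The other dimensions have the same law in both cases, and $T_i$ is independent of all these variables. Therefore, for $j\in\{2,k\}$,

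$$\mathrm E\sum_{i\text{ relevant}}g_{i,l}(T_i)^{2-2/j}=\frac s{m-s}\int_0^1\mathrm E\sum_{i\text{ irrelevant}}\bar\ell(\delta_i)\,g_{i,l}(t)^{2-2/j}\,dt. \tag{8}$$

For irrelevant $i$ the replacement of the $i$-th coordinate changes nothing. So $U_{i,t}$ is *the same variable* for all irrelevant $i$. Summing (4) over the intervals of $\mathcal I_l$ gives

$$\sum_{i\text{ irrelevant}}g_{i,l}(t)^2\le2^l\log\frac{2^l}{2\alpha}\le2^l(l+1)K .$$

Also $\mathrm E(\sum_{i\le m}\bar\ell(\delta_i)^j)^{1/j}\le\chi m^{1/j}$. By Hölder's inequality, (8) is at most

$$2\chi s\big(2^l(l+1)K/m\big)^{1-1/j}.$$

Sum (7) over the relevant dimensions and insert this bound. The series $\sum_l2^{-l/j}(l+1)$ converges, and (6) follows. ∎

### 3.2 Proof of Theorem 2

For each $u_0>0$ there is a constant $\Lambda$ such that

$$\ell_u\le\Lambda+\ell_v\qquad\text{whenever $u$ lies between $0$ and $v$, and }|v|\le u_0. \tag{9}$$

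Indeed, let $0\le u\le v$. Unimodality gives $\ell_u(z)\le\ell_v(z)$ for $z\ge v$, and $\ell_u(z)\le1$ for $z\le0$. In between, $\ell_u(z)\le q(0)/q(u_0)$. Negative $v$ is treated in the same way.

In particular, $\Lambda+\ell_{u_0}+\ell_{-u_0}$ dominates every $\ell_u$ with $|u|\le u_0$. By dominated convergence, $u\mapsto\ell_u$ is bounded and uniformly continuous from $[-u_0,u_0]$ to $L^k(Q)$.

Let $O$ be the ball in (C), shrunk so that its closure avoids the origin. Let $O_1$ be the concentric ball of half the radius. Choose $u_0$ to bound $2|a\cdot w|$ for all $a$ in the support of $\nu$ and $w\in O$. This fixes $\Lambda$, $\chi$ and the constant $C$ of Lemma 3.

Choose $\lambda\in(1,2)$ so close to one that $\lambda\overline{O_1}\subset O$ and

$$C\omega\tau_0\le\tfrac18,\qquad\text{where }\ \omega=\sup_{a\in\operatorname{supp}\nu,\ w\in O}\|\ell_{a\cdot w}-\ell_{\lambda a\cdot w}\|_2 .$$

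Then choose $\eta>0$ so that, for every $y\in O_1$, the open ball $B$ of radius $\eta$ about $y$ and its dilate $\lambda B$ are disjoint subsets of $O$.

Fix $y\in O_1$. Apply Lemma 3 with $y'\sim\mu(\cdot\mid B)$, $y''=\lambda y'$ and $\alpha=1/n$. For large $m$ we have $s\le m/2$, and (9) allows $\zeta=0$. Moreover,

$$s(\log n/m)^{1-1/k}\le\tau_0(\log n/m)^{1/2-1/k}\to0 .$$

So the right side of (6) is at most $\alpha/4$ for large $m$, uniformly in $y$ and $d$. The supremum in (6) is non-negative, and hence is at most $\alpha/2$ with probability at least $1/2$.

In such an environment choose $r$ with $V'(r)=1/n$. Then $V''(r)\ge1/(2n)$.

By (C), the restriction of $\mu$ to $\lambda B$ is at least $c_1$ times the law of $y''$, with $c_1>0$ independent of $y$. Let $p_1$ be the $P_e$-probability that a data point is within distance $r$ and has its latent vector in $B$. Define $p_2$ likewise with $\lambda B$. Then $p_1\le1/n$ and $p_2\ge c_1/(2n)$.

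The probability that the sample contains a point of the second kind and none of the first is

$$(1-p_1)^n-(1-p_1-p_2)^n\ge(1-p_1)^n\big(1-(1-p_2)^n\big)\ge\tfrac14(1-e^{-c_1/2}).$$

On this event $y^*\notin B$. Integrating over $y\in O_1$ proves the bound, with $c=\frac18\mu(O_1)(1-e^{-c_1/2})$.

If $\tau$ does not tend to infinity, it is bounded along a subsequence. So statement 1 implies statement 2. Theorem 1(a) shows that 2 implies 3, and 3 trivially implies 1. ∎

## 4 Examples: Two-class models

The last proof needed two latent values on the same ray from the origin. We now show that the answer can change completely without them.

Let $L=1$, let $y=\pm1$ with equal probabilities, and give every relevant dimension the loading $b>0$. Take the noise density $q(z)\propto\exp(-|z|^\beta/\beta)$ with $\beta>0$. Thus $\beta=1$ is Laplace noise and $\beta=2$ is Gaussian noise. For $\beta>1$, put

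$$K_*=\frac1\beta\Big(\frac{\log(m/s)}b\Big)^{\beta/(\beta-1)}.$$

By Theorem 1, every $d_p$ achieves $P[y^*=y]\to1$ when $\tau\to\infty$.

**Theorem 3.** In this model the following hold.

(a) Let $\tau\to0$. Then $P[y^*=y]\to1/2$ for every sequence of dissimilarities that depend only on $x-x'$. If $\beta\le1$, the same holds for every sequence of dissimilarities.

(b) Let $\beta>1$, $s\to\infty$, and $s\le m^{1/2-c}$ for some $c>0$. Fix $\eta\in(0,1)$.

- If $\log n\le(1-\eta)K_*$, then $P[y^*=y]\to1/2$ for every sequence of dissimilarities.
- If $\log n\ge(1+\eta)K_*$, then $P[y^*=y]\to1$ for a sequence of metrics that are invariant under permutations of the dimensions.

**Proof.** For $\beta\le1$, each $\ell_u$ is bounded. For $\beta>1$, convexity gives $\ell_u(z)\le\exp(|u||z|^{\beta-1})$. In both cases $\ell_u$ has all moments.

We condition on $y=1$; the other case is symmetric. Let $V_+$ and $V_-$ be the $P_e$-distribution functions of the distance to a point of class $+1$ and class $-1$. For the negative statements it suffices to prove, for each fixed $M>0$, that

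$$n\,\mathrm E\sup_r\Big|V_+(r)\wedge\frac Mn-V_-(r)\wedge\frac Mn\Big|\to0. \tag{10}$$

Indeed, let $\bar V=(V_++V_-)/2$. At a level $r$ with $\bar V(r)=v/n$, both $V_\pm(r)$ are at most $2v/n$, so (10) gives $nV_\pm(r)\to v$ in probability. Then (1) applies with the score $n\bar V(d(x,x'))$ and $c_1=c_2=1/2$.

*Part (a).* If $\beta\le1$, apply Lemma 3 with $(y',y'')=(1,-1)$ and with $(y',y'')=(-1,1)$. We may take $\Lambda$ constant and $\zeta=0$, and (10) follows.

Now let $\beta$ be arbitrary and $d(x,x')=D(x-x')$. Then $V_+$ is the distribution function of $D(\delta-\delta')$, and $V_-$ is that of $D(\delta+2A-\delta')$. We use Lemma 3 twice, with shifted latent values:

- with query latent value $0$ and $(y',y'')=(0,-2)$, the pair $(V',V'')$ is $(V_+,V_-)$;
- with query latent value $2$ and $(y',y'')=(0,2)$, it is $(V_-,V_+)$.

In both cases $f=1-\ell_{by''}\le1$. So we may take $\Lambda=1$ and $\zeta=0$, and (10) follows again.

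*Part (b), below the threshold.* Let $T(z)=P[\delta_1>z]$, so that $\log T(z)\sim-z^\beta/\beta$ as $z\to\infty$. Note that $\log m=o(K_*)$ and $K_*=m^{o(1)}$.

Define $t>0$ by $t^\beta/\beta=(1-\eta/2)K_*$, and put

$$\Lambda=\exp(bt^{\beta-1})=(m/s)^{1-\eta'},\qquad\eta'=1-(1-\eta/2)^{(\beta-1)/\beta}>0 .$$

Apply Lemma 3 to the two classes, in both orders, with $\alpha=M/n$ and a fixed $k>2/\eta'$. Since $\ell_{\pm b}\le\Lambda$ on $[-t,t]$, we may take $\zeta=2T(t-b)$. Then $ns\zeta\to0$. Also $K=m^{o(1)}$, so

$$s(K/m)^{1/2}\to0,\qquad\Lambda s(K/m)^{1-1/k}\le m^{1/k-\eta'/2+o(1)}\to0 .$$

This proves (10).

*Part (b), above the threshold.* Let $u=(\log s)^{1/(2\beta)}$. Say that $x$ and $x'$ *agree* in dimension $i$ if $x_i,x_i'\ge u$ or $x_i,x_i'\le-u$. Let $S(x,x')$ be the largest value of $\max(|x_i|,|x_i'|)$ over the dimensions in which they agree, or zero if there are none. Define

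$$d(x,x')=1+e^{-S(x,x')}\quad(x\ne x'),\qquad d(x,x)=0 .$$

This function is symmetric and its non-zero values lie in $[1,2]$, so it is a metric.

By convexity,

$$T(z+b)\le e^{-bz^{\beta-1}}T(z)\qquad(z\ge0). \tag{11}$$

Hence $\kappa=T(u-b)/T(u+b)\to\infty$. Also $T(u\pm b)=s^{-o(1)}$, so $\kappa=s^{o(1)}$. Now define $t$ by

$$n\,s\,T(u-b)\,T(t-b)=\sqrt\kappa .$$

Since $\log m=o(\log n)$, we have $t\sim(\beta\log n)^{1/\beta}$. So, for some $\eta''>0$ and all large $m$,

$$b(t-b)^{\beta-1}\ge(1+\eta'')\log(m/s).$$

Moreover $t>u$, and $\max_i|x_i|<t$ with probability tending to one. On that event, $S(x,x')\ge t$ exactly when some dimension has $|x_i|\ge u$ and $\operatorname{sign}(x_i)\,x_i'\ge t$.

With probability tending to one, at least $\frac12sT(u-b)$ relevant dimensions have $x_i\ge u$, and at least $n/3$ data points are of class $+1$. Each entry of these points in these dimensions exceeds $t$ independently with probability $T(t-b)$. The expected number of such exceedances is at least $\sqrt\kappa/6\to\infty$. So, with probability tending to one, some point of class $+1$ has $S\ge t$.

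For points of class $-1$, separate the relevant dimensions with $x_i\le-u$ from all the others. By (11), the expected number of their entries with $|x_i|\ge u$ and $\operatorname{sign}(x_i)\,x_i'\ge t$ is at most

$$nsT(u+b)T(t-b)+nmT(t)\le\kappa^{-1/2}+\frac{\sqrt\kappa}{T(u-b)}\Big(\frac ms\Big)^{-\eta''}\to0 .$$

Hence the nearest neighbour is of class $+1$ with probability tending to one. ∎

For Gaussian noise with $s=m^{1/4}$, say, every norm needs $\log n$ of order at least $\sqrt m$, while $\log n$ of order $\log^2m$ suffices for the metric above. The reason is that the most extreme entries of a large sample lie in relevant dimensions, so the search itself selects features. It thereby favours extreme latent values. This is harmless for two symmetric classes, but Theorem 2 shows that no such device can locate a continuous factor.

## 5 Conclusions

For sparse linear latent variable models with $n\to\infty$ and $\log n=o(m)$, under (N), (C) and a moment condition, some fixed dissimilarity has meaningful nearest neighbours exactly when $s\gg\sqrt{m/\log n}$. The $L_p$ distances attain this threshold, and Theorem 1 describes their behaviour on it. The main consequences are as follows.

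- For retrieval, concentration of distances does not imply that the answer is wrong. There is a wide range of $s$ in which the relative variance vanishes and the Euclidean neighbour is right.
- For the design of distances, no fractional, non-metric or other fixed function improves the order of the threshold under our assumptions. For two classes in light-tailed noise a large improvement is possible, but only by giving up translation invariance.
- For data analysis, the results quantify the case for learning a representation. Under the assumptions of Theorem 2, fixed distances need $\log n\gg m/s^2$. In Gaussian factor models, by contrast, principal components can be estimated from polynomially many points [12].

Our converse concerns the nearest point under a dissimilarity fixed in advance. It does not cover learned distances, votes over a growing number of neighbours, or a growing latent dimension.

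## Appendix: Proof of Lemma 1

Under $P_e$, $Z$ is the sum of the independent variables $Z_i=|\delta_i-\delta_i'|^p$ over the irrelevant dimensions. By the law of large numbers, on a set of environments of probability tending to one,

$$\mathrm{Var}_e Z=(1+o(1))\,\sigma^2(m-s),\qquad\sum_i\mathrm E_eZ_i^3=O(m).$$

We work on this set.

For $\vartheta\ge0$ let $\psi(\vartheta)=\log\mathrm E_ee^{-\vartheta Z}$, and let $P_\vartheta$ have density $e^{-\vartheta Z-\psi(\vartheta)}$ relative to $P_e$. The $Z_i$ remain independent under $P_\vartheta$. Their third moments do not increase, since $z^3$ is increasing and $e^{-\vartheta z}$ is non-increasing. Hence $|\psi'''|=O(m)$. As $\theta\to0$, uniformly for $0\le\vartheta\le2\theta$,

$$\psi''(\vartheta)=(1+o(1))\,\sigma^2(m-s).$$

Put

$$I(\vartheta)=\vartheta\psi'(\vartheta)-\psi(\vartheta)=\int_0^\vartheta v\psi''(v)\,dv,\qquad N(\vartheta)=\vartheta\sqrt{2\pi\psi''(\vartheta)}.$$

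Uniformly on $[\theta/2,2\theta]$, we have $I(\vartheta)+\log N(\vartheta)=((\vartheta/\theta)^2+o(1))\log n$. By continuity there is $\vartheta=(1+o(1))\theta$ with $I(\vartheta)+\log N(\vartheta)=\log n$.

Let $t=-\psi'(\vartheta)$, the mean of $Z$ under $P_\vartheta$. Changing measure, for every real $h$,

$$nF(t+h)=N(\vartheta)\,\mathrm E_\vartheta\big[e^{\vartheta(Z-t)}1_{Z-t\le h}\big]=e^{\vartheta h}\int_0^\infty e^{-v}\,N(\vartheta)\,P_\vartheta\big[h-v/\vartheta<Z-t\le h\big]\,dv .$$

By the Berry–Esseen theorem, replacing $Z-t$ by a centred normal variable of variance $\psi''(\vartheta)$ changes each probability by $O(m^{-1/2})$. It therefore changes the integral by $O(\vartheta)=o(1)$.

For the normal variable, $N(\vartheta)$ times the probability is at most $v$, whatever the value of $h$. If $h=u/\theta$ with $u$ fixed, it tends to $v$, because $N(\vartheta)\to\infty$. Since $\int_0^\infty ve^{-v}dv=1$, both claims follow. ∎
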